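\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\m}{{\mathbf m}}
\newcommand{\q}{{\mathbf q}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\bn}{{\boldsymbol \nu}}
\newcommand{\bt}{{\boldsymbol \tau}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dN}{{\partial\Omega_N}}
\newcommand{\dD}{{\partial\Omega_D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Neumann boundary stabilization of the wave equation\\
by a pure rotation multiplier in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decay rate given by the rotated multiplier method for the wave equation with Neumann feedback tends to zero when the multiplier becomes a pure rotation. We study this limit case in smooth plane domains whose Dirichlet--Neumann interface consists of two non-degenerate, suitably oriented points. The usual decay estimates persist unless these points are the ends of a double normal. If they are, and if the open chord lies in the domain, no decay is uniform in the energy space. For a monotone feedback which behaves like $|s|^{p-1}s$ near zero and linearly at infinity, the energy of strong solutions is then $O(t^{-8/(3p-1)})$ when $1\le p<3$, and $O(t^{-2/(p-1)})$ when $p>3$. Thus, above the cubic power, the trapped ray does not affect the rate. On bounded sets of strong data, the second estimate is optimal in every such domain, and the first is optimal up to a logarithmic factor in a convex domain with two parabolic mirrors.
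\end{abstract}

\section*{Introduction}

Let $\Omega$ be a bounded domain with outward unit normal $\bn$. A vector field $\m$ divides the boundary into an active part $\dN=\{\m\cdot\bn>0\}$ and a passive part $\dD=\{\m\cdot\bn\le0\}$, and defines the feedback system
$$(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }\Omega\times\R_+^*,\\
u=0&\text{on }\dD\times\R_+^*,\\
\partial_\nu u=-\m\cdot\bn\,g(u')&\text{on }\dN\times\R_+^*,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega .
\end{array}\right.$$
One asks how fast the energy
$$E(u,t)=\frac12\int_\Omega\bigl(|u'(t)|^2+|\nabla u(t)|^2\bigr)\,d\x$$
tends to zero. Komornik and Zuazua \cite{KZ} used $\m=\x-\x_0$. Cornilleau, Loh\'eac and Osses \cite{CLO} used the rotated multipliers of \cite{O},
$$\m(\x)=(dI+A)(\x-\x_0),\qquad A^T=-A,\quad d>0,\quad d^2+\|A\|^2=1 .$$
Under an orientation condition on the interface between $\dD$ and $\dN$, they proved exponential decay at a rate $d/C$ for linear $g$, and decay like $t^{-2/(p-1)}$ when $g$ has order $p>1$ at the origin.

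All the coercivity of their argument comes from $d$. Yet in their numerical experiment the decay improves as $\m$ is rotated, and $(S)$ still makes sense for $d=0$. We ask whether a pure rotation stabilizes, and at what rate. We answer this in the plane, under a strict form of the orientation condition. The answer depends on a single chord. When this chord is a periodic ray, the worst decay exponent for strong solutions, over all admissible domains, is
$$\min\Bigl\{\frac{8}{3p-1},\ \frac{2}{p-1}\Bigr\},$$
so that the cubic feedback is critical.

\section{Notation and main results}

Let $\Omega\subset\R^2$ be a bounded connected open set with $\mathcal C^\infty$ boundary, let $A$ be a rotation by a right angle, and set
$$\m(\x)=A(\x-\x_0),\qquad \rho=|\m\cdot\bn| .$$
At a point of $\Gamma=\overline{\dN}\cap\dD$, let $\bt$ be the unit tangent vector which points out of $\dN$. We assume that
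\begin{equation}\label{G}
\begin{array}{l}
\m\cdot\bn\text{ has exactly two zeros }\x_1,\x_2\text{ on }\partial\Omega,\text{ both simple},\\
\m\cdot\bt<0\text{ on }\Gamma=\{\x_1,\x_2\}.
\end{array}
\end{equation}
The second line is the strict form of the condition $\m\cdot\bt\le0$ of \cite{CLO}. Assumption \eqref{G} holds, for instance, if $\partial\Omega$ has positive curvature and $\x_0$ is far from $\Omega$. The feedback $g$ is continuous and non-decreasing, and for some $p\ge1$ and $k_0,K_0>0$,
\begin{equation}\label{F}
k_0\min\{|s|,|s|^p\}\le|g(s)|\le K_0|s|\qquad(s\in\R).
\end{equation}

Let $H^1_D=\{v\in H^1(\Omega):v=0\text{ on }\dD\}$, and let $\|\cdot\|$ denote $L^2$ norms. Problem $(S)$ defines a contraction semigroup on $H^1_D\times L^2(\Omega)$, see \cite{Ko,CLO}. A solution is \emph{strong} if $u_1\in H^1_D$, $\Delta u_0\in L^2(\Omega)$ and $\partial_\nu u_0=-\rho g(u_1)$ on $\dN$. Such data are dense. We put
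$$\mathcal E_M(t)=\sup\bigl\{E(u,t):u\text{ strong},\ \|\nabla u_1\|^2+\|\Delta u_0\|^2\le M^2\bigr\}.$$
The solutions in this supremum satisfy $E(u,0)\le CM^2$ and, for almost every $t$,
\begin{equation}\label{strong}
\|\nabla u'(t)\|^2+\|u''(t)\|^2\le M^2,\qquad E'=-\int_\dN\rho\,g(u')u'\,d\sigma .
\end{equation}

We distinguish two geometrical cases.
\begin{itemize}
\item[(N)] The segment $[\x_1,\x_2]$ leaves $\overline\Omega$, or is not orthogonal to $\partial\Omega$ at one of its ends.
\item[(T)] The open segment $(\x_1,\x_2)$ lies in $\Omega$ and is orthogonal to $\partial\Omega$ at both ends.
\end{itemize}
For convex $\Omega$, exactly one of them holds. A disc is in case (T) for every exterior point $\x_0$.

\subsection*{Uniform stabilization}

\begin{theorem}\label{T1}
Assume \eqref{G} and \eqref{F}.

(i) In case {\rm(N)}, every solution satisfies $E(u,t)\le Ce^{-t/C}E(u,0)$ if $p=1$, and $E(u,t)\le Ct^{-2/(p-1)}$ if $p>1$. In the second estimate $C$ depends on a bound for $E(u,0)$.

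(ii) In case {\rm(T)}, $\sup\{E(u,t):E(u,0)\le1\}=1$ for every $t>0$.
\end{theorem}

\subsection*{Rational stabilization in the trapping case}

The next two theorems are the main results.

\begin{theorem}\label{T2}
Assume \eqref{G}, \eqref{F} and {\rm(T)}. For every $M>0$ there is $C>0$ such that, for $t\ge1$,
$$\mathcal E_M(t)\le\begin{cases}C\,t^{-8/(3p-1)}&\text{if }1\le p<3,\\ C\,t^{-2/(p-1)}&\text{if }p>3.\end{cases}$$
If $p=3$, then $\mathcal E_M(t)\le C_\varepsilon t^{-1+\varepsilon}$ for every $\varepsilon>0$.
\end{theorem}

\begin{theorem}\label{T3}
Assume \eqref{F} and $|g(s)|\le K_0|s|^p$ for all $s$. Let $M>0$.

(i) If \eqref{G} holds and $p>1$, then $\mathcal E_M(t)\ge c\,t^{-2/(p-1)}$ for large $t$, with $c>0$.

(ii) There are a convex domain with positively curved boundary and a point $\x_0$, satisfying \eqref{G} and {\rm(T)}, for which, if $1\le p<3$,
$$\mathcal E_M(t)\ge c\,(t\log t)^{-8/(3p-1)}\quad\text{for large }t .$$
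\end{theorem}

\begin{remark}
The only configuration outside {\rm(N)} and {\rm(T)} is a double normal which lies in $\overline\Omega$ and touches $\partial\Omega$ between its ends. We do not treat it. Nor do we claim that the exponent $8/(3p-1)$ is attained in every domain satisfying {\rm(T)}.
\end{remark}

Rellich relations with a singular term on $\Gamma$ go back to Grisvard \cite{Gr} and to Bey, Loh\'eac and Moussaoui \cite{BLM}. They are applied in \cite{CLO,CL} to multipliers whose symmetrized gradient is positive definite, which excludes ours. Theorem \ref{T1}(i) is still close to these works, because an auxiliary multiplier restores coercivity.

In case (T) the chord never meets $\dN$, so the geometric control condition of \cite{BLR} fails. For linear $g$, the best estimate known to us in this case is $\mathcal E_M(t)\le C(\log t)^{-2}$, due to Cornilleau and Robbiano \cite{CR}. Theorem \ref{T2} replaces it by $Ct^{-4}$. Sharp rates for linear interior damping which vanishes on a submanifold of a closed manifold were found by L\'eautaud and Lerner \cite{LL} and by Burq and Zuily \cite{BZ}. The width $\lambda^{-1/2}$ at frequency $\lambda$, and the rate $t^{-4}$ for first order vanishing, already appear in \cite{BZ}. The use of an integrable negative power of the damping coefficient, which we need for $p>3$, goes back to Nakao \cite{Na}.

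Our problem differs from these in three ways. The damping acts on one side of the ray only. The boundary condition changes exactly where the ray is reflected. Finally, for $p>1$ we must know where the dissipation takes place, which a resolvent estimate does not tell us. Proposition \ref{P} deals with these points. Its key step is Lemma \ref{LJ}, which shows that a poorly observed wave cannot concentrate on $\Gamma$.

Sections 2 and 3 contain the proof of Proposition \ref{P}. We deduce the decay estimates in Section 4 and construct slowly decaying solutions in Section 5.

\section{Rellich relations}

\subsection{The stationary estimates}

For $\lambda\in\R$, $f\in L^2(\Omega)$ and $k\in L^2(\dN)$, consider complex solutions of
\begin{equation}\label{H}
v\in H^1_D,\qquad \Delta v+\lambda^2v=f\ \text{ in }\Omega,\qquad\partial_\nu v=-\rho k\ \text{ on }\dN .
\end{equation}
For a weight $\omega\ge0$ we write
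$$\|v\|_\lambda^2=\|\nabla v\|^2+\lambda^2\|v\|^2,\qquad I(\omega)=\int_\dN\omega\,(\lambda^2|v|^2+|k|^2)\,d\sigma ,$$
and we set $\omega_{\beta,\delta}=\min\{\rho/\delta,(\rho/\delta)^\beta\}$.

\begin{proposition}\label{P}
Assume \eqref{G}. Solutions of \eqref{H} satisfy the following estimates, with $C$ independent of $\lambda$ and $\delta$.
\begin{itemize}
\item[(a)] In case {\rm(N)}, $\|v\|_\lambda^2\le C(\|f\|^2+I(\rho))$.
\item[(b)] In case {\rm(T)}, $\|v\|_\lambda^2\le C(\|f\|^2+I(1))$.
\item[(c)] In case {\rm(T)}, if $0<\beta\le1$, $0<\delta\le1$ and $|\lambda|\le\delta^{-2}$, then
$$\|v\|_\lambda^2\le C\bigl(\delta^{-2}\|f\|^2+I(\omega_{\beta,\delta})\bigr).$$
\end{itemize}
\end{proposition}

We may take $\lambda\ge0$ and, by monotonicity, $\delta=\min\{1,\lambda^{-1/2}\}$. We may also take $k\in\mathcal C_c^\infty(\dN)$. Indeed, if $k_n\to k$ in $L^2$, the solutions $v_n\in H^1_D$ of $\Delta v_n=\Delta v$, $\partial_\nu v_n=-\rho k_n$ converge to $v$ in $H^1$.

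Suppose that one of the estimates is false. Then there is a sequence of solutions with $\|v\|_\lambda=1$ along which its right-hand side tends to zero. We work with this sequence until the end of Section 3, omit its index, and pass freely to subsequences. Since $\omega_{\beta,\delta}\ge c\,\delta^{-\beta}\rho$, we have $\|f\|+I(\rho)\to0$ in all cases. For smooth real $\varphi$, Green's formula gives
\begin{equation}\label{Lag}
\int_\Omega\varphi\,(\lambda^2|v|^2-|\nabla v|^2)\,d\x=\re\int_\Omega(\varphi f+\nabla\varphi\cdot\nabla v)\bar v\,d\x+\re\int_\dN\varphi\rho k\bar v\,d\sigma .
\end{equation}
With $\varphi=1$ we see that $\lambda^2\|v\|^2$ and $\|\nabla v\|^2$ tend to $1/2$. If $\lambda$ stayed bounded, a weak $H^1$ limit of $v$ would be a non-zero solution of a Helmholtz equation with zero Cauchy data on $\dN$, which contradicts unique continuation. Hence $\lambda\to\infty$. We put
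$$h=1/\lambda,\qquad\delta=h^{1/2},\qquad\eta=\bigl(h+\|f\|+I(\rho)\bigr)^{1/2}.$$
Then \eqref{Lag} is $O(h)$, and
\begin{equation}\label{eta}
\delta\le\eta\to0\ \text{ in all cases},\qquad\eta\le C\delta^{\beta/2}\ \text{ in case (c)}.
\end{equation}

\subsection{Multipliers tangent to the boundary at the interface}

We use the plane Rellich relation of \cite{CLO}, in the form given in \cite[Theorem 5]{CL}. If $v\in H^1_D$, $\Delta v\in L^2(\Omega)$ and $\partial_\nu v\in H^{1/2}(\dN)$, then $\rho|\nabla v|^2\in L^1(\partial\Omega)$, and for every smooth real field $\q$ with $\q\cdot\bn=0$ on $\Gamma$,
\begin{align*}
2\re\int_\Omega\Delta v\;\q\cdot\nabla\bar v\,d\x
={}&\int_\Omega\bigl(\dv\q\,|\nabla v|^2-2\re(\nabla\q\,\nabla v)\cdot\nabla\bar v\bigr)d\x\\
&+\int_{\partial\Omega}\bigl(2\re(\partial_\nu v\;\q\cdot\nabla\bar v)-\q\cdot\bn\,|\nabla v|^2\bigr)d\sigma
+\frac\pi4\sum_{j=1}^2|c_j|^2(\q\cdot\bt)(\x_j).
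\end{align*}
Here $c_j$ is the coefficient of the singular function $r^{1/2}\sin(\theta/2)$ in $v$ at $\x_j$. The positivity required of multipliers elsewhere in those papers is not used in the proof of this identity.

\begin{lemma}\label{LR}
For every such field $\q$,
$$\int_{\partial\Omega}\rho\,(|\nabla v|^2+\lambda^2|v|^2)\,d\sigma\le C\eta^2,\qquad
\re\int_\Omega(\nabla\q\,\nabla v)\cdot\nabla\bar v\,d\x=O(\eta^2).$$
\end{lemma}

\begin{proof}
Inserting \eqref{H} in the Rellich relation gives
\begin{align*}
&2\re\int_\Omega(\nabla\q\,\nabla v)\cdot\nabla\bar v+\int_\Omega\dv\q\,(\lambda^2|v|^2-|\nabla v|^2)+2\re\int_\Omega f\,\q\cdot\nabla\bar v\\
&\quad=\int_\dD\q\cdot\bn\,|\nabla v|^2+\int_\dN\Bigl(\q\cdot\bn\,(\lambda^2|v|^2-|\nabla v|^2)-2\rho\re(k\,\q\cdot\nabla\bar v)\Bigr)+\frac\pi4\sum_j|c_j|^2\q\cdot\bt .
\end{align*}
For $\q=\m$ the first two integrals vanish. By \eqref{G} and Young's inequality,
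$$\int_{\partial\Omega}\rho|\nabla v|^2\,d\sigma+|c_1|^2+|c_2|^2\le C\eta^2 .$$
For general $\q$ we have $|\q\cdot\bn|\le C\rho$, because the zeros of $\m\cdot\bn$ are simple. The right-hand side of the identity is therefore $O(\eta^2)$, and we conclude by \eqref{Lag}.
\end{proof}

Choose orthonormal coordinates $(y,z)$ with $\x_1=(0,0)$ and $\x_2=(0,L)$, $L>0$. The field $\q=(y,0)$ gives
\begin{equation}\label{dy}
\|\partial_yv\|\le C\eta .
\end{equation}
Next let $\theta,\psi$ be smooth and real, with $\theta(0)=0$ and $\theta(L)=\psi(0)=1$. The field $\q=(0,z-L\theta(z)\psi(y)^2)$ vanishes on $\Gamma$. Lemma \ref{LR}, \eqref{dy} and \eqref{Lag} give
\begin{equation}\label{mass}
L\int_\Omega\theta'(z)\psi(y)^2\lambda^2|v|^2\,d\x\longrightarrow\frac12 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P}(a)]
If the segment leaves $\overline\Omega$, we can choose $\theta'\psi^2=0$ on $\Omega$, which contradicts \eqref{mass}. If it is not orthogonal to $\partial\Omega$ at, say, $\x_1$, there is $c\in\R$ such that $\q=(I+cA)(\x-\x_2)$ satisfies $\q\cdot\bn=0$ on $\Gamma$. Lemma \ref{LR} then gives $\|\nabla v\|\to0$, again a contradiction.
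\end{proof}

\section{Analysis near the trapped chord}

We now assume (T) and prove (b) and (c). Indices which refer to the ends of the chord are read modulo $2$.

\subsection{The neighbouring rays}

The zeros of $\m\cdot\bn$ are the critical points of $|\x-\x_0|^2$ on $\partial\Omega$. Let $\x_1$ be the minimum. By (T), $\x_0=(0,-r_1)$ for some $r_1$. We set $r_2=r_1+L$ and orient the $y$-axis so that $\m=(z+r_1,-y)$. Near $\x_j$ the boundary is a graph $z=\gamma_j(y)$ with $\gamma_j'(0)=0$. With $\kappa_1=\gamma_1''(0)$ and $\kappa_2=-\gamma_2''(0)$,
$$\m\cdot\bn=(r_1\kappa_1+1)y+O(y^2)\ \text{ near }\x_1,\qquad\m\cdot\bn=(r_2\kappa_2-1)y+O(y^2)\ \text{ near }\x_2 .$$
Thus \eqref{G} gives $r_1(r_1\kappa_1+1)>0$ and $r_2(r_2\kappa_2-1)>0$. Minimality gives $r_1\kappa_1+1\ge0$, so all four factors are positive. Near both ends, therefore, $\dN=\{y>0\}$ and $\rho$ is comparable to $|y|$. Moreover
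\begin{equation}\label{mu}
\mu_j:=1-L\kappa_j<r_{j+1}/r_j .
\end{equation}
To first order, the abscissas of the successive reflections of a ray close to the chord satisfy
\begin{equation}\label{rec}
Y_{n+1}+Y_{n-1}=2\mu_nY_n\qquad(n\in\mathbb Z).
\end{equation}

\begin{lemma}\label{LD}
There are $J\in\mathbb N$ and $c>0$ such that every real solution of \eqref{rec} satisfies $\max_{|n-j|\le J}Y_n\ge c\,(|Y_j|+|Y_{j+1}|)$ for $j=1,2$.
\end{lemma}

\begin{proof}
Suppose that $Y_n\le0$ for all $n$. The second difference of $Y_n/r_n$ equals $2(\mu_nr_n/r_{n+1}-1)Y_n/r_n$, which is non-negative by \eqref{mu}. A convex sequence on $\mathbb Z$ which is bounded above is constant. So the second difference vanishes, and $Y_n=0$ for all $n$. Every non-zero solution thus has a positive term. We conclude by homogeneity and compactness in the two-dimensional space of solutions.
\end{proof}

\subsection{Reduction to the boundary}

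Fix $y_0$ so small that $\{|y|<y_0,\ \gamma_1(y)<z<\gamma_2(y)\}\subset\Omega$, and that the $\gamma_j$ extend smoothly from $(-y_0,y_0)$ to $\R$ with
$$\gamma_j'\in\mathcal C_c^\infty,\qquad|\gamma_j'|\le10^{-2},\qquad|\gamma_j-\gamma_j(0)|<L/3 .$$
On this part of $\Omega$ put $V=\psi(y)v$, where $\psi\in\mathcal C_c^\infty(-y_0,y_0)$ and $\psi(0)=1$. By \eqref{dy}, both $\partial_yV$ and $(\Delta+\lambda^2)V$ are $O(\eta)$ in $L^2$. Define the Cauchy data
$$a_j=\lambda V|_{z=\gamma_j(y)},\qquad b_j=(\partial_z-\gamma_j'\partial_y)V|_{z=\gamma_j(y)} .$$
Then $a_j=0$ for $y<0$. With $D=-i\partial_y$, the trace theorems and Lemma \ref{LR} give
\begin{equation}\label{ab}
\|a_j\|+\|\langle hD\rangle^{-1/2}b_j\|\le Ch^{-1/2},\qquad\|ya_j\|+\|yb_j\|+\|b_j\|_{L^2(y>0)}\le C\eta .
\end{equation}

Let $\zeta(\xi)$ be smooth and equal to $\sqrt{1-\xi^2}$ for $|\xi|\le1/2$, with $\zeta'\in\mathcal C_c^\infty$ and $|\zeta|,|\zeta'|\le1$. Set
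$$K_j^\pm u(\xi)=(2\pi h)^{-1/2}\int_\R e^{-i(y\xi\pm\gamma_j(y)\zeta(\xi))/h}u(y)\,dy .$$
We drop the indices when no confusion can arise. Integration by parts gives
\begin{equation}\label{xiK}
\xi Ku=K(hDu)\mp\zeta K(\gamma'u).
\end{equation}
If $e(\xi)$ is bounded together with all its derivatives, then $K^*eK$ is a semiclassical pseudodifferential operator with symbol in $S(1)$, in the sense of \cite[Chapter 4]{Zw}. Its principal symbol at $(y,\xi')$ is
\begin{equation}\label{symb}
\frac{e(\xi)}{1\pm\gamma'(y)\zeta'(\xi)},\qquad\text{where }\xi'=\xi\pm\gamma'(y)\zeta(\xi).
\end{equation}
To see this, take $\xi\pm\zeta(\xi)(\gamma(y)-\gamma(\tilde y))/(y-\tilde y)$ as the integration variable in its kernel. In particular $K$ is uniformly bounded on $L^2$.

Fix $\chi\in\mathcal C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac15,\frac15]$, and put
$$\tilde a_j=\chi(hD)a_j,\qquad\tilde b_j=\chi(hD)b_j,\qquad\phi_j^\pm=\tilde b_j\pm i\tilde a_j .$$

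\begin{lemma}\label{LB}
We have $\|\phi_j^\pm\|\le C$, $\|y\phi_j^\pm\|+\|hD\phi_j^\pm\|\le C\eta$ and $\|\phi_1^+\|+\|\phi_1^-\|\ge c>0$. Moreover, in $L^2(\R)$,
\begin{equation}\label{KK}
K_1^\pm\phi_1^\pm=K_2^\pm\phi_2^\pm+O(\eta),\qquad(K_j^\pm)^*K_j^\pm\phi_j^\pm=\phi_j^\pm+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
For $|\xi|<1/2$ let
$$B_j^\pm=K_j^\pm b_j\pm i\zeta K_j^\pm a_j-i\xi K_j^\pm(\gamma_j'a_j),$$
and let $\widehat V(\xi,z)$ be the unitary semiclassical Fourier transform of $V$ in $y$. Apply Green's formula to $V$ and the plane wave $e^{-i(y\xi\pm z\zeta)/h}$, between the graph of $\gamma_j$ and a level $z\in(L/3,2L/3)$. Estimating the volume term by Plancherel's theorem in $y$, we get
$$e^{\mp iz\zeta/h}(\partial_z\pm i\lambda\zeta)\widehat V=B_j^\pm+O(\eta)\quad\text{in }L^2(|\xi|<1/2),$$
uniformly in $z$. Hence $B_1^\pm=B_2^\pm+O(\eta)$ and
$$2i\lambda\zeta\widehat V=e^{iz\zeta/h}B_j^+-e^{-iz\zeta/h}B_j^-+O(\eta).$$
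The two exponentials are orthogonal in $L^2(L/3,2L/3)$ up to $O(h)$. On this strip, $\|\xi\lambda\widehat V\|=\|\partial_yV\|\le C\eta$, and $c\le\|\lambda V\|\le C$ by \eqref{mass}. Therefore
\begin{equation}\label{B}
c\le\|B_j^+\|+\|B_j^-\|\le C,\qquad\|\xi B_j^\pm\|\le C\eta .
\end{equation}

Take $e\in\mathcal C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac25,\frac25]$, and write $\mathbf c=(b,a)$. Then $((K^+)^*eB^+,(K^-)^*eB^-)=P\mathbf c$, where $P$ is a matrix of pseudodifferential operators whose symbols decrease rapidly in $\xi'$. For $|\xi'|\le1/3$ the rows of its principal symbol are
$$(1\pm\gamma'\zeta')^{-1}\,(1,\ \pm i\zeta-i\gamma'\xi),$$
with $\xi$ as in \eqref{symb}. So $P$ is uniformly elliptic there. By \eqref{ab}, the $O(h)$ remainders of the symbolic calculus, applied to $\mathbf c$ or $hD\mathbf c$, are $O(h^{1/2})=O(\eta)$. A parametrix and \eqref{B} thus give $\|\chi(hD)\mathbf c\|\le C$.

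Now replace $e$ by $\xi e$. Since $\xi'-\xi$ is divisible by $y$, this replaces $P$ by $P\circ hD+P'\circ y$, up to a remainder, with $P'$ of the same type. By \eqref{B} and \eqref{ab}, $P(hD\mathbf c)=O(\eta)$, whence $hD\chi(hD)\mathbf c=O(\eta)$. Commuting $y$ with $\chi(hD)$ gives $y\chi(hD)\mathbf c=O(\eta)$. This proves the upper bounds.

For $|\xi|<1/10$ we may replace $\mathbf c$ by $\chi(hD)\mathbf c$ in $B^\pm$, with an error $O(h^\infty)$, because $|\xi'-\xi|\le10^{-2}$. By \eqref{xiK}, $\|\xi Ku\|\le C\eta$ for $u=\tilde a$, $\tilde b$ and $\gamma'\tilde a$. Since $\zeta=1+O(\xi)$, it follows that $B^\pm=K^\pm\phi^\pm+O(\eta)$ on $|\xi|<1/10$, while both $B^\pm$ and $K^\pm\phi^\pm$ are $O(\eta)$ outside this interval. This gives the lower bound and the first relation in \eqref{KK}. The second holds because the principal symbol of $K^*K-I$ is divisible by $y$.
\end{proof}

\subsection{Propagation at the scale $\lambda^{-1/2}$}

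We make the unitary changes of scale $y=\delta Y$, $\xi=\delta\Xi$, and keep the names of functions and operators. From now on $D=-i\partial_Y$. We call $\phi_1^+,\phi_2^-$ outgoing and $\phi_1^-,\phi_2^+$ incoming, and write $\phi_j^{\rm out}$, $\phi_j^{\rm in}$ accordingly. With $\mathsf T_1=(K_2^+)^*K_1^+$ and $\mathsf T_2=(K_1^-)^*K_2^-$, relations \eqref{KK} give
\begin{equation}\label{TT}
\phi_{j+1}^{\rm in}=\mathsf T_j\phi_j^{\rm out}+O(\eta),\qquad\phi_j^{\rm out}=\mathsf T_j^*\phi_{j+1}^{\rm in}+O(\eta).
\end{equation}
The kernel of $K_j^\pm$ is now $(2\pi)^{-1/2}e^{-i\Phi}$, with
$$\Phi=Y\Xi\pm h^{-1}\gamma_j(\delta Y)\zeta(\delta\Xi).$$
The derivatives of $\Phi$ of order at least two are bounded uniformly in $h$, and $|\Phi_{Y\Xi}-1|\le10^{-2}$. The canonical map of $K_j^\pm$ is $(Y,\Phi_Y)\mapsto(\Xi,-\Phi_\Xi)$.

It follows that the canonical map $\mathsf S_j$ of $\mathsf T_j$ is conjugate, by the dilation of ratio $\delta$, to a fixed smooth bi-Lipschitz map which preserves the origin. Its differential there, $(Y,\Xi)\mapsto(Y',\Xi')$, is read from the quadratic parts of the phases:
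\begin{equation}\label{lin}
Y'=\mu_jY+L\Xi,\qquad Y=\mu_{j+1}Y'-L\Xi' .
\end{equation}
Iterating \eqref{lin} gives \eqref{rec}. For $X=(Y,\Xi)$ with $|X|\le\varepsilon_0/\delta$, the maps $\mathsf S_j^{\pm1}$ differ from their linear parts by at most $C\varepsilon_0|X|$. The constant $\varepsilon_0>0$ will be small and fixed.

Take $\varphi\in\mathcal C_c^\infty(-1,1)$ with $\|\varphi\|=1$, and let $\varphi_X(s)=e^{is\Xi}\varphi(s-Y)$. The wave packet transform $Wu(X)=(2\pi)^{-1/2}\langle u,\varphi_X\rangle$ is an isometry from $L^2(\R)$ into $L^2(\R^2)$. If $\phi$ is any of the $\phi_j^\pm$, Lemma \ref{LB} gives $\|\,|X|W\phi\|\le C\eta/\delta$, so
\begin{equation}\label{far}
\|W\phi\|_{L^2(|X|>\varepsilon_0/\delta)}\le C\eta .
\end{equation}

We use the following standard fact \cite{CGNR}. If $\mathsf U$ has kernel $e^{-i\Phi}$, with a real phase as above and canonical map $\mathsf S$, then
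$$|\langle\mathsf U\varphi_X,\varphi_{X'}\rangle|\le C_N\langle X'-\mathsf S(X)\rangle^{-N}\quad\text{for all }N .$$
It is proved by a first order Taylor expansion of $\Phi$ and integration by parts, so $C_N$ depends only on the bounds for $\Phi$. The estimate passes to adjoints and products. Let then $\mathsf U$ be a product of a fixed number of the operators $\mathsf T_j,\mathsf T_j^*$, with canonical map $\mathsf S$. Schur's test shows that, for $R\ge1$,
\begin{equation}\label{W}
\mathsf S(\Sigma)\subset\{Y\ge3R\}\quad\Longrightarrow\quad\|W\mathsf U^*u\|_{L^2(\Sigma)}\le C\|u\|_{L^2(Y>R)}+CR^{-1}\|u\| .
\end{equation}
Here we used $\|Wu\|_{L^2(Y\ge2R)}\le\|u\|_{L^2(Y>R)}$.

We finally record what the observation gives. We have $\|a_j\|\to0$ in case (b), and $\int_0^\infty\min\{Y,Y^\beta\}|a_j|^2dY\to0$ in case (c). The operator $\chi(\delta D)$ is convolution with a Schwartz kernel at scale $\delta$. Together with \eqref{ab}, this gives in both cases, for every $\varepsilon>0$,
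\begin{equation}\label{obs}
\|\tilde a_j\|_{L^2(|Y|>\varepsilon)}+\|\phi_j^\pm\|_{L^2(Y>\varepsilon)}\to0 .
\end{equation}
In case (c) it also gives
\begin{equation}\label{obsc}
\|\phi_j^\pm\|_{L^2(Y>R)}\le CR^{-\beta/2}+C\eta\qquad(R\ge1).
\end{equation}

\subsection{Absence of concentration on the interface}

\begin{lemma}\label{LJ}
We have $\phi_j^{\rm out}-\phi_j^{\rm in}\to0$ in $L^2(\R)$.
\end{lemma}

\begin{proof}
The difference is $\pm2i\tilde a_j$, so there is nothing to prove in case (b). In case (c), take $\vartheta\in\mathcal C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put
$$F=\vartheta\phi_j^{\rm in},\qquad G=\vartheta\phi_j^{\rm out},\qquad s=\beta/16 .$$
It is enough to show that $F$ and $G$ are bounded in $H^s(\R)$. Sobolev's inequality then gives $\|\tilde a_j\|_{L^2(|Y|<\varepsilon)}\le C\varepsilon^s$, and \eqref{obs} completes the proof.

\emph{Step 1: the boundary condition.} The function $\phi_j^{\rm out}+\sgn(Y)\phi_j^{\rm in}$ equals $2\tilde b_j$ for $Y>0$ and $\pm2i\tilde a_j$ for $Y<0$. By \eqref{eta}, $\eta^{-1/2}$ grows at least like a positive power of $1/h$. By \eqref{ab} and the decay of the convolution kernel, this function is therefore $O(\eta)$ in $L^2(|Y|>\delta\eta^{-1/2})$. On the remaining interval we use
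$$\|\phi\|_\infty^2\le2\|\phi\|\,\|D\phi\|\le C\eta/\delta .$$
Hence $r=G+\sgn(Y)F$ satisfies $\|r\|\le C\eta^{1/4}\le C\delta^{\beta/8}$.

Multiplication by $\sgn(Y)$ is bounded on $H^{s'}$ for $0\le s'<1/2$, so $\|r\|_{H^{1/4}}\le C\delta^{-1/4}$. By interpolation, $r$ is bounded in $H^s$.

\emph{Step 2: the adjacent reflections.} We claim that the Fourier transforms of $G$ and $F$ satisfy
\begin{equation}\label{half}
\|\widehat G\|_{L^2(\Xi>R)}+\|\widehat F\|_{L^2(\Xi<-R)}\le CR^{-\beta/2}\qquad(R\ge1).
\end{equation}
This is clear for bounded $R$. For $R\ge1/\delta$ it follows from $\|DF\|+\|DG\|\le C\delta^{\beta/2-1}$. In the remaining range $\eta\le CR^{-\beta/2}$. Expanding $\phi_j^{\rm out}$ in wave packets, we get
$$\|\widehat G\|_{L^2(\Xi>R)}\le C\|W\phi_j^{\rm out}\|_{L^2(|Y|\le3,\ \Xi>R/2)}+CR^{-1}.$$
By \eqref{lin}, $\mathsf S_j$ maps the part of this half-strip where $|X|\le\varepsilon_0/\delta$ into $\{Y\ge cR\}$. The bound for $\widehat G$ now follows from \eqref{TT}, \eqref{far}, \eqref{W} and \eqref{obsc}. For $\widehat F$ we use the half-strip $|Y|\le3$, $\Xi<-R/2$ and the map $\mathsf S_{j-1}^{-1}$.

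\emph{Step 3: inversion.} Let $\Pi_\pm$ be the Fourier projections on $\pm\Xi>0$. By \eqref{half}, $\Pi_+G$ and $\Pi_-F$ are bounded in $H^s$. Hence so is
$$\Pi_+\sgn(Y)\Pi_+F=\Pi_+\bigl(r-G-\sgn(Y)\Pi_-F\bigr).$$
On the Fourier side, $\Pi_+\sgn(Y)\Pi_+$ is the Hilbert transform of the half-line, up to a unimodular constant. It is classical that the Mellin transform diagonalizes this operator, since
$$\frac1\pi\,{\rm p.v.}\!\int_0^\infty\frac{t^{-\alpha}}{t-\Xi}\,dt=\cot(\pi\alpha)\,\Xi^{-\alpha}\qquad(0<\re\alpha<1).$$
The space $L^2(\R_+,\Xi^{2s}d\Xi)$ corresponds to the line $\re\alpha=\frac12+s$, on which $|\cot\pi\alpha|\ge\tan\pi s>0$. So the operator is bounded below on this space. As $F$ is bounded in $L^2$, it follows that $\Pi_+F$ is bounded in $H^s$. The same is then true of $F$ and of $G=r-\sgn(Y)F$.
\end{proof}

\begin{remark}
For $s=0$ the Mellin multiplier vanishes at $\alpha=1/2$. This is why we take $\beta>0$ in (c).
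\end{remark}

\begin{proof}[Proof of Proposition \ref{P}(b), (c)]
Put $\phi_j=\phi_j^{\rm out}$. For $|n-j|\le J$, let $\mathsf U_n=\mathsf T_{n-1}\cdots\mathsf T_j$ if $n>j$, $\mathsf U_n=\mathsf T_n^*\cdots\mathsf T_{j-1}^*$ if $n<j$, and $\mathsf U_j=I$. By \eqref{TT} and Lemma \ref{LJ}, $\phi_j=\mathsf U_n^*\phi_n+o(1)$.

By Lemma \ref{LD}, each point of $\{R\le|X|\le\varepsilon_0/\delta\}$ is sent into $\{Y\ge cR\}$ by the canonical map of one of the $\mathsf U_n$. For large $R$, \eqref{far}, \eqref{W} and \eqref{obs} therefore give
$$\limsup\|W\phi_j\|_{L^2(|X|>R)}\le C/R .$$
Since $W^*\mathbf 1_{|X|\le R}W$ is compact, we may assume that $\phi_j\to\phi_j^\infty$ in $L^2$. Both limits vanish for $Y>0$ by \eqref{obs}, and $\phi_1^\infty\ne0$ by Lemmas \ref{LB} and \ref{LJ}.

Up to additive constants, the phases $\Phi$ converge locally uniformly to their quadratic parts. Passing to the weak limit in the first relation of \eqref{KK}, we find a constant $c_0$ of modulus one such that
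$$e^{i\kappa_2Y^2/2}\phi_2^\infty=c_0\,e^{-iLD^2/2}\bigl(e^{-i\kappa_1Y^2/2}\phi_1^\infty\bigr).$$
The kernel of $e^{-iLD^2/2}$ is a multiple of $e^{i(Y-Y')^2/2L}$. Thus the Fourier transform of $e^{i(1/L-\kappa_1)Y^2/2}\phi_1^\infty$ vanishes on a half-line. It also belongs to the Hardy space of a half-plane, because $\phi_1^\infty$ is supported in $Y\le0$. Hence it is zero, which contradicts $\phi_1^\infty\ne0$.
\end{proof}

\section{Proof of the linear and non-linear decay estimates}

Let $u$ be a strong solution, and write $E(t)=E(u,t)$. Fix a non-zero real $\vartheta\in\mathcal C_c^\infty(0,1)$. For $t_0\ge0$ and $T\ge1$, put $\vartheta_T(t)=\vartheta((t-t_0)/T)$. The Fourier transform in time $v(\lambda)$ of $\vartheta_Tu$ solves \eqref{H}, where $f$ and $k$ are the transforms of $-2\vartheta_T'u'-\vartheta_T''u$ and $\vartheta_Tg(u')$. By Plancherel's theorem, \eqref{F}, and the Poincar\'e and trace inequalities,
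\begin{gather*}
\int\|v\|_\lambda^2\,d\lambda\ge cTE(t_0+T)-\frac CTE(t_0),\qquad\int\|f\|^2d\lambda\le\frac CTE(t_0),\\
\int I(\omega)\,d\lambda\le C\int_{t_0}^{t_0+T}\!\!\int_\dN\omega|u'|^2\,d\sigma\,dt+\frac CT\|\omega\|_\infty E(t_0).
\end{gather*}
With $\omega=\rho$ in case (N) and $\omega=1$ in case (T), Proposition \ref{P} therefore gives
\begin{equation}\label{E1}
E(t_0+T)\le\frac C{T^2}E(t_0)+\frac CT\int_{t_0}^{t_0+T}\!\!\int_\dN\omega|u'|^2\,d\sigma\,dt .
\end{equation}
By \eqref{strong}, $\int\lambda^2\|v\|_\lambda^2\,d\lambda\le CM^2T$. In case (T) we use this for $|\lambda|>\delta^{-2}$, and (c) for $|\lambda|\le\delta^{-2}$, to get
\begin{equation}\label{E2}
E(t_0+T)\le\frac C{(\delta T)^2}E(t_0)+\frac CT\int_{t_0}^{t_0+T}\!\!\int_\dN\omega_{\beta,\delta}|u'|^2\,d\sigma\,dt+CM^2\delta^4 .
\end{equation}
Here $\delta>0$ is arbitrary, the inequality being trivial for $\delta>1$.

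At each time, split $\dN$ into $N_0=\{|u'|\le1\}$ and $N_1=\{|u'|>1\}$. By \eqref{F},
\begin{equation}\label{diss}
\int_{N_0}\rho|u'|^{p+1}d\sigma+\int_{N_1}\rho|u'|^2d\sigma\le C|E'| .
\end{equation}
H\"older's inequality then gives
\begin{equation}\label{Hold}
\int_{N_0}\omega|u'|^2d\sigma\le C\,\bigl\|\omega\rho^{-2/(p+1)}\bigr\|_{L^{(p+1)/(p-1)}(\dN)}\,|E'|^{2/(p+1)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
By \eqref{diss} and \eqref{Hold}, $\int_\dN\rho|u'|^2\le C(|E'|+|E'|^{2/(p+1)})$. Fix $T$ large in \eqref{E1}. Jensen's inequality yields
\begin{equation}\label{diff}
E(t_0)^{(p+1)/2}\le C\bigl(E(t_0)-E(t_0+T)\bigr),
\end{equation}
where $C$ depends on a bound for $E(0)$ only if $p>1$. If $p=1$, the energy decreases by a fixed factor on each interval of length $T$. If $p>1$, then $E^{-(p-1)/2}$ increases by at least a fixed amount on each such interval. This proves the estimates for strong solutions, and the general case follows by density.
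\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Constants may now depend on $M$.

Let $p>3$. Then $\rho^{-2/(p-1)}$ is integrable, so the norm in \eqref{Hold} is finite for $\omega=1$. Since the zeros of $\m\cdot\bn$ are simple, the length of $N_1$ satisfies $|N_1|^2\le C\int_{N_1}\rho\le C|E'|$. By \eqref{strong}, $u'$ is bounded in $L^q(\partial\Omega)$ for every finite $q$. Choosing $q$ with $1-2/q=4/(p+1)$, we get
$$\int_{N_1}|u'|^2d\sigma\le C|N_1|^{4/(p+1)}\le C|E'|^{2/(p+1)}.$$
So \eqref{E1} again leads to \eqref{diff}. The case $p=3$ follows, because \eqref{F} remains true when $p$ is increased.

Let $1\le p<3$, and choose $0<\beta<(3-p)/(p+1)$. The function $\min\{r,r^\beta\}\,r^{-2/(p+1)}$ belongs to $L^{(p+1)/(p-1)}(0,\infty)$. By scaling, the norm in \eqref{Hold} for $\omega=\omega_{\beta,\delta}$ is at most $C\delta^{-(3-p)/(p+1)}$. On $N_1$ we use $\omega_{\beta,\delta}\le\rho/\delta$. With $t_0=T$, \eqref{E2} and Jensen's inequality give
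$$E(2T)\le C\Bigl[\frac{E(T)}{(\delta T)^2}+\frac{E(T)}{\delta T}+\delta^{-\frac{3-p}{p+1}}\Bigl(\frac{E(T)}T\Bigr)^{\frac2{p+1}}+\delta^4\Bigr].$$
Put $\alpha=8/(3p-1)\le4$, suppose that $E(T)\le\Lambda T^{-\alpha}$, and take $\delta^4=\varepsilon\Lambda T^{-\alpha}$. Then $\delta T\ge(\varepsilon\Lambda)^{1/4}$, and
$$E(2T)\le C\Bigl[(\varepsilon\Lambda)^{-1/2}+(\varepsilon\Lambda)^{-1/4}+\bigl(\varepsilon^{3-p}\Lambda^{3p-1}\bigr)^{-\frac1{4(p+1)}}+\varepsilon\Bigr]\Lambda T^{-\alpha}.$$
Choose first $\varepsilon$ small, and then $\Lambda\ge\mathcal E_M(1)$ large, so that the factor in front of $\Lambda T^{-\alpha}$ is at most $1/16$. Then $E(2T)\le\Lambda(2T)^{-\alpha}$. We conclude by induction on $T=2^n$ and the monotonicity of $E$.
\end{proof}

\section{Examples and optimality}

\subsection{Comparison with undamped waves}

\begin{lemma}\label{LC}
Let $Z\in\mathcal C^2([0,T];H^1_D)$ be real, with $\Delta Z\in\mathcal C([0,T];L^2)$ and $\partial_\nu Z=0$ on $\dN$. The solution $u$ of $(S)$ with the same initial data satisfies
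$$\sup_{[0,T]}E(u-Z,t)\le C\Bigl(\int_0^T\|Z''-\Delta Z\|\,dt\Bigr)^2+C\int_0^T\!\!\int_\dN\rho\,g(Z')Z'\,d\sigma\,dt ,$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For any strong solution $u$,
$$\frac d{dt}E(u-Z,t)=\int_\Omega(Z''-\Delta Z)(Z'-u')\,d\x+\int_\dN\rho\,g(u')(Z'-u')\,d\sigma .$$
The product $g(u')(Z'-u')$ is positive only when $u'$ lies between $0$ and $Z'$, so it never exceeds $g(Z')Z'$. Integrate in time, apply Young's inequality, and approximate the initial data of $Z$ by strong data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Fix $T,\varepsilon>0$. The billiard map is a local diffeomorphism near the chord. Hence almost every ray close enough to the chord avoids $\Gamma$ up to time $T+1$, and is reflected almost normally at points where $\rho<\varepsilon$.

Near each reflection the boundary condition is purely Dirichlet or purely Neumann, so the Gaussian beam construction of Ralston \cite{Ra} applies. It gives smooth real functions $Z_n$, supported as close to the ray as we wish and satisfying the homogeneous boundary conditions, such that
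$$E(Z_n,0)=1,\qquad\int_0^T\|Z_n''-\Delta Z_n\|\,dt\to0,\qquad\limsup_n\int_0^T\!\!\int_{\partial\Omega}|Z_n'|^2\le C_T .$$
The constant $C_T$ does not depend on $\varepsilon$, since the reflections are uniformly transversal. Now $E(Z_n,T)\to1$, and Lemma \ref{LC} gives $\limsup E(u_n-Z_n,T)\le CC_T\varepsilon$ for the corresponding solutions $u_n$. Let $\varepsilon\to0$.
\end{proof}

Assume from now on that $|g(s)|\le K_0|s|^p$. Let $w\in H^1_D$ be real, with $\partial_\nu w=0$ on $\dN$ and $\|(\Delta+\lambda^2)w\|\le\lambda^2\|w\|/2$. The solution $u$ with data $(w,0)$ is strong, and $Z=\cos(\lambda t)w$ has energy at least $\lambda^2\|w\|^2/4$. By Lemma \ref{LC} there is $c>0$ such that
\begin{equation}\label{crit}
t^2\|(\Delta+\lambda^2)w\|^2+t\int_\dN\rho|\lambda w|^{p+1}d\sigma\le c\lambda^2\|w\|^2
\quad\Longrightarrow\quad E(u,t)\ge\frac{\lambda^2\|w\|^2}{16}.
\end{equation}
Theorem \ref{T3}(i) follows at once: take for $w$ a fixed eigenfunction of the mixed problem, multiplied by a small constant times $t^{-1/(p-1)}$.

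\subsection{Two parabolic mirrors}

Let $\Omega$ be a convex domain whose boundary is smooth, has positive curvature, and contains arcs of the parabolas
$$z=y^2/4\qquad\text{and}\qquad z=1-y^2/4$$
around their vertices. The focus of each parabola is the vertex of the other. Take $\m=(z+r_1,-y)$. As $r_1\to\infty$, $\m\cdot\bn/r_1$ converges in $\mathcal C^1$ to the first component of $\bn$. Hence \eqref{G} and (T) hold for large $r_1$, which we fix.

When $p$ is close to $3$, we need waves which avoid $\Gamma$ for times close to $\lambda^2$. We build them by the paraxial expansion of \cite{BB}. The mirrors have been chosen so that the first correction to a round trip is a constant phase.

\begin{proposition}\label{Q}
There are a sequence $\lambda=\lambda_\ell=\pi\ell/3+O(1)$ and smooth real functions $w$, with $w=0$ on $\dD$ and $\partial_\nu w=0$ on $\dN$, such that, with $h=1/\lambda$ and $R=\log\lambda$,
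$$ch^{1/4}\le\|w\|\le Ch^{1/4},\qquad\|(\Delta+\lambda^2)w\|\le h^{5/4}R^C,\qquad\int_\dN\rho|w|^{p+1}d\sigma\le ChR .$$
\end{proposition}

\begin{proof}
Let $Y=y/\sqrt h$ and $D=-i\partial_Y$. In this proof $O(h^k)$ denotes $h^k$ times a function of $Y$, or of $(Y,z)$, for which each seminorm $\sup\langle Y\rangle^N|\partial^\alpha\cdot|$ is bounded by a power of $R$. We work in $\Omega\cap\{|y|<y_0\}$, with $y_0$ small.

\emph{One crossing.} Given $\phi=O(1)$, define the wave emitted by the lower mirror as
$$U=e^{iz/h}e^{-izD^2/2}\Bigl(1-\frac{ihz}8D^4\Bigr)\Bigl(1+\frac{ih}8Y^2D^2\Bigr)e^{-iY^2/4}\phi .$$
We have
\begin{equation}\label{parax}
(\Delta+\lambda^2)\bigl(e^{\pm iz/h}\Psi\bigr)=h^{-1}e^{\pm iz/h}\bigl(\pm2i\partial_z-D^2+h\partial_z^2\bigr)\Psi ,
\end{equation}
so $(\Delta+\lambda^2)U=e^{iz/h}O(h)$. The mirrors are $z=hY^2/4$ and $z=1-hY^2/4$. By Taylor's formula in $z$, the traces of $U$ on them are $\phi+O(h^2)$ and $\mathsf T\phi+O(h^2)$, where
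\begin{gather*}
\mathsf T=e^{i/h}(1+ihQ_1)\,\mathsf M\,(1+ihQ_2),\qquad\mathsf M=e^{-iY^2/4}e^{-iD^2/2}e^{-iY^2/4},\\
8Q_1=Y^2(D+Y/2)^2,\qquad8Q_2=Y^2(D-Y/2)^2-(D-Y/2)^4 .
\end{gather*}
Put $Q_0=Y^2/8-D^2/2$. The same computation gives
\begin{align*}
-ih\bigl(\partial_z-\tfrac y2\partial_y\bigr)U&=(1+hQ_0-ih/4)\phi+O(h^2)&&\text{on the lower mirror},\\
-ih\bigl(\partial_z+\tfrac y2\partial_y\bigr)U&=(1+hQ_0+ih/4)\mathsf T\phi+O(h^2)&&\text{on the upper mirror}.
\end{align*}
The first derivative is along the inward normal and the second along the outward normal.

Waves emitted by the upper mirror are defined by the symmetry $z\mapsto1-z$. To an arriving wave with trace $\mathsf T\phi$, add the emitted wave with trace $\epsilon\mathsf T\phi$. If $\epsilon=-1$, the trace of the sum is $O(h^2)$. If $\epsilon=e^{ih/2}$, then $h\partial_\nu$ of the sum is $O(h^2)$.

\emph{Six crossings.} The metaplectic operator $\mathsf M$ quantizes
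$$\mathsf S(Y,\Xi)=(Y/2+\Xi,\ \Xi/2-3Y/4).$$
Since $\mathsf S^3=-I$, the operator $\mathsf M^6$ is a constant of modulus one. The linear forms $Y_n=Y\circ\mathsf S^n$ satisfy
$$Y_0=Y,\qquad Y_1=\Xi+Y/2,\qquad Y_2=\Xi-Y/2,\qquad Y_{n+3}=-Y_n .$$
The Weyl symbol of $Y^2D^2$ is $Y^2\Xi^2+2iY\Xi-\frac12$. Hence that of $8(Q_1+Q_2)$ is
$$Y_0^2Y_1^2+Y_0^2Y_2^2-Y_2^4+2iY_0(Y_1+Y_2)-1 .$$
The conjugation $Q\mapsto\mathsf M^{-1}Q\mathsf M$ raises each index by one. Sum this symbol over three consecutive shifts. The quadratic terms give $2i$ times
$$Y_0(Y_1+Y_2)+Y_1(Y_2-Y_0)-Y_2(Y_0+Y_1)=0 .$$
The quartic terms give
$$2(Y_0^2Y_1^2+Y_1^2Y_2^2+Y_2^2Y_0^2)-Y_0^4-Y_1^4-Y_2^4,$$
which vanishes because $Y_1=Y_0+Y_2$. Thus $\sum_{n=0}^5\mathsf M^{-n}(Q_1+Q_2)\mathsf M^n=-3/4$, and
\begin{equation}\label{six}
\mathsf T^6\phi=e^{6i/h-3ih/4}\,\mathsf M^6\phi+O(h^2).
\end{equation}

\emph{The quasimode.} Let $\phi_0=e^{-(Y-R)^2}$ and $\phi_n=\epsilon_n\mathsf T\phi_{n-1}$ for $1\le n\le6$, where $\epsilon_n=-1$ for $n=2,3,4$ and $\epsilon_n=e^{ih/2}$ for $n=1,5,6$. Each $\phi_n$ is a polynomial multiple of the Gaussian $\mathsf M^n\phi_0$, and equals it up to a unimodular factor and an error $O(h)$. This Gaussian is centred at $Y=R\cos(n\pi/3)$. So $\phi_n$ is $O(h^\infty)$ on $Y\ge-1$ if $\epsilon_n=-1$, and on $Y\le1$ otherwise.

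Choose $\lambda$ so that $e^{i(6\lambda+3/(4\lambda))}\mathsf M^6=-1$. This defines a sequence $\lambda_\ell=\pi\ell/3+O(1)$, and \eqref{six} gives $\phi_6=\phi_0+O(h^2)$. Add the six waves with emitted traces $\phi_0,\dots,\phi_5$, issued from the lower mirror for even $n$ and from the upper one for odd $n$. Multiply the sum by a cut-off function of $y$ equal to $1$ near $0$, which causes errors $O(h^\infty)$.

On each mirror, the trace of the resulting function is $O(h^2)$ for $Y\le1$, and $h\partial_\nu$ of it is $O(h^2)$ for $Y\ge-1$. To make the boundary conditions exact on the lower mirror, subtract
$$\theta(z')\bigl(d_1(Y)\cos(z'/h)+d_2(Y)\sin(z'/h)\bigr),\qquad z'=z-y^2/4 .$$
Here $\theta$ is a cut-off equal to $1$ near $0$, $d_1=O(h^2)$ cancels the trace on $Y\le0$, and then $d_2=O(h^2)$ cancels the normal derivative on $Y\ge0$. Do the same on the upper mirror. These corrections are sums of terms $e^{\pm iz/h}O(h^2)$. By \eqref{parax}, the function $w$ so obtained satisfies the second estimate.

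Waves travelling in the same direction are asymptotically orthogonal, since the distances between their centres $\mathsf S^n(R,0)$ tend to infinity. So are waves travelling in opposite directions, by integration by parts in $z$. Hence $h^{-1/2}\|w\|^2\to6\|\phi_0\|^2$. The third estimate follows from $\rho\,d\sigma\le Ch|Y|\,dY$ and the form of the traces. Finally, replace $w$ by its real or imaginary part, whichever has the larger norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Multiply the function of Proposition \ref{Q} by $c_Mh^{7/4}$, with $c_M>0$ so small that $\|\Delta w\|\le M$. Then $\lambda^2\|w\|^2$ is comparable to $h^2$, and the left-hand side of the hypothesis of \eqref{crit} is at most
$$Ct^2h^6R^{2C}+Ct\,h^{1+3(p+1)/4}R .$$
Since $(3p-1)/4<2$, this hypothesis holds when $\lambda$ is large and $t\le c\,\lambda^{(3p-1)/4}/\log\lambda$. For each large $t$ we can meet this condition with some $\lambda_\ell$ comparable to $(t\log t)^{4/(3p-1)}$. Then
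$$\mathcal E_M(t)\ge c\lambda_\ell^{-2}\ge c'(t\log t)^{-8/(3p-1)},$$
as required.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BB} V.~M. Babi\v c, V.~S. Buldyrev, \emph{Short-Wavelength Diffraction Theory}, Springer, 1991.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BLM} R. Bey, J.-P. Loh\'eac, M. Moussaoui, Singularities of the solution of a mixed problem for a general second order elliptic equation and boundary stabilization of the wave equation, \emph{J. Math. Pures Appl.} 78 (1999), 1043--1067.
\bibitem{BZ} N. Burq, C. Zuily, Concentration of Laplace eigenfunctions and stabilization of weakly damped wave equation, arXiv:1503.02058.
\bibitem{CGNR} E. Cordero, K. Gr\"ochenig, F. Nicola, L. Rodino, Wiener algebras of Fourier integral operators, \emph{J. Math. Pures Appl.} 99 (2013), 219--233.
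\bibitem{CL} P. Cornilleau, J.-P. Loh\'eac, Boundary stabilization and control of wave equations by means of a general multiplier method, arXiv:0903.3843.
\bibitem{CLO} P. Cornilleau, J.-P. Loh\'eac, A. Osses, Nonlinear Neumann boundary stabilization of the wave equation using rotated multipliers, \emph{J. Dyn. Control Syst.} 16 (2010), 163--188; arXiv:0710.1959.
\bibitem{CR} P. Cornilleau, L. Robbiano, Carleman estimates for the Zaremba boundary condition and stabilization of waves, arXiv:1110.5164.
\bibitem{Gr} P. Grisvard, Contr\^olabilit\'e exacte des solutions de l'\'equation des ondes en pr\'esence de singularit\'es, \emph{J. Math. Pures Appl.} 68 (1989), 215--259.
\bibitem{Ko} V. Komornik, \emph{Exact Controllability and Stabilization. The Multiplier Method}, Masson and Wiley, 1994.
\bibitem{KZ} V. Komornik, E. Zuazua, A direct method for the boundary stabilization of the wave equation, \emph{J. Math. Pures Appl.} 69 (1990), 33--54.
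\bibitem{LL} M. L\'eautaud, N. Lerner, Energy decay for a locally undamped wave equation, arXiv:1411.7271.
\bibitem{Na} M. Nakao, Decay of solutions of the wave equation with a local degenerate dissipation, \emph{Israel J. Math.} 95 (1996), 25--42.
\bibitem{O} A. Osses, A rotated multiplier applied to the controllability of waves, elasticity, and tangential Stokes control, \emph{SIAM J. Control Optim.} 40 (2001), 777--800.
\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23 (1982), 206--248.
\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis}, Amer. Math. Soc., 2012.
\end{thebibliography}

\end{document}
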